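# A Single Identity Behind the Inequality Constraints of Causal Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We reprove the inequality constraints of Kang and Tian on the interventional distributions of a semi-Markovian model. Each constrained quantity is the probability of an event, because the two obey the same three-term identity. That identity also yields the reduction to c-components and both rules for discarding redundant constraints. The proofs expand no products and use no earlier result about causal models.

## 1 Introduction

A causal Bayesian network (BN) predicts the results of many experiments from one collection of mechanisms. These results must therefore fit together, even when some variables are hidden. The conditions they must meet allow one to reject a model, or to bound the result of an experiment that has not been run.

An early condition of this kind is the instrumental inequality [Pearl, 1995]. A family of alternating-sum inequalities, valid in every semi-Markovian model, was given in [Kang and Tian, 2006], together with rules for shortening the list. Such inequalities also enter the characterization of interventional distributions when the graph is unknown [Tian *et al.*, 2006]. For a given graph they are not complete in general. Complete constraints on a positive nonexperimental distribution can be computed when each c-component has at most one hidden variable [Sachs *et al.*, 2026].

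The work closest in method is [Evans, 2012], which derives inequalities by freezing the values that some variables pass to their children. We apply that construction to all observed variables at once. The resulting variables are the one-step-ahead potential outcomes of [Robins, 1986]; see also [Shpitser *et al.*, 2020]. Inequalities are obtained from logical relations between counterfactual events in [Finkelstein and Shpitser, 2020]. Our Lemma 1 is inclusion–exclusion in recursive form, familiar from the successive differences of [Choquet, 1954]. Its three-term identity also occurs as the last step of Kang and Tian's appendix. None of these tools is new.

In this paper we show that the identity suffices. The original development uses a product expansion for the inequalities, an omitted proof for one redundancy rule, and a cited factorization lemma for the reduction to c-components. For the other redundancy rule it uses an induction, with cases, over a sequence of auxiliary set families. Here each of the four results takes a few lines from Lemma 1, and the main inequality takes one sentence.

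The gain lies in the argument as a whole. The original proof of the bare inequality is already very short, and ours is not shorter if Lemma 1 and the construction of the events are charged to that inequality alone.

## 2 Semi-Markovian Models and Interventions

A *semi-Markovian model* is a causal BN over discrete observed variables $V=\{V_1,\ldots,V_n\}$ and hidden variables $U$, in which no hidden variable has an observed ancestor. It is specified by a distribution $P(u)$ and a mechanism $P(v_i|pa_i,u^i)$ for each $V_i$. Here $pa_i$ and $u^i$ are the values of the observed and hidden parents of $V_i$. We write $Dm(R)$ for the set of joint values of a set $R$ of variables.

Fix $v\in Dm(V)$. For $R\subseteq V$, let $q(R)$ be the probability that $R$ takes its values in $v$ when an intervention sets all other observed variables to theirs. By the definition of an intervention,

$$q(R)=P_{v\setminus r}(v)=\sum_u P(u)\prod_{V_i\in R}P(v_i|pa_i,u^i). \tag{1}$$

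We read (1) as follows. Draw $u$ from $P(u)$. Then draw one value from each mechanism $P(\cdot\,|pa_i,u^i)$, independently given $u$, always taking $pa_i$ from the fixed assignment $v$. Say that $V_i$ *matches* if the value drawn for it is $v_i$. Then (1) says

$$q(R)=\Pr(\text{every variable in } R \text{ matches}). \tag{2}$$

Link two observed variables if they share a hidden parent. The connected classes $T_1,\ldots,T_k$ are the *c-components*. Under the usual convention that the hidden variables are mutually independent, the draws in different c-components are independent, since they use disjoint sets of hidden variables. So (2) gives the following case of the factorization in [Tian and Pearl, 2002]:

$$q(R)=\prod_{i=1}^k q(R\cap T_i)\qquad\text{for all } R\subseteq V. \tag{3}$$

Only Proposition 2 uses (3). The other lemmas and propositions allow any $P(u)$.

## 3 Constraints on All Interventional Distributions

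For disjoint $S,D\subseteq V$, put

$$e(S,D)=\sum_{R\subseteq D}(-1)^{|R|}\,q(S\cup R). \tag{4}$$

Write $S+\alpha$ for $S\cup\{\alpha\}$. Call a function $f$ on pairs of disjoint sets *additive* if

$$f(S,D)=f(S+\alpha,D)+f(S,D+\alpha)\qquad\text{for all }\alpha\in V\setminus(S\cup D). \tag{5}$$

**Lemma 1** *For any real numbers $q(R)$, $R\subseteq V$, the function $e$ is the unique additive function that equals $q(S)$ at every pair $(S,\emptyset)$.*

**Proof:** By (4), $e(S,\emptyset)=q(S)$. In the sum $e(S,D+\alpha)$, the sets $R$ without $\alpha$ contribute $e(S,D)$ and those with $\alpha$ contribute $-e(S+\alpha,D)$. So $e$ is additive. Uniqueness follows by induction on $|D|$, since (5) determines its last term from the other two. ■

### 3.1 The Inequalities

The main result is Lemma 4 of [Kang and Tian, 2006], with their $S_1=S$ and $S_1'=S\cup D$. Their Proposition 1 is the special case (7).

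**Proposition 1** *In a semi-Markovian model, for every $v\in Dm(V)$ and all disjoint $S,D\subseteq V$,*

$$e(S,D)=\Pr(\text{every variable in } S \text{ matches and none in } D \text{ does})\ \ge\ 0. \tag{6}$$

*In particular,*

$$e(S,T_i\setminus S)\ge 0\qquad\text{for } i=1,\ldots,k \text{ and } S\subseteq T_i. \tag{7}$$

**Proof:** The probability is additive, because $\alpha$ either matches or does not, and it equals $q(S)$ when $D=\emptyset$ by (2), so it is $e(S,D)$ by Lemma 1. ■

For example, take the instrumental model $Z\to X\to Y$, with a hidden parent shared by $X$ and $Y$. The four quantities in (7) for the c-component $\{X,Y\}$ are the cells of one probability table.

| | $Y$ matches | $Y$ does not |
|---|---|---|
| $X$ matches | $P_z(xy)$ | $P_{yz}(x)-P_z(xy)$ |
| $X$ does not | $P_{xz}(y)-P_z(xy)$ | $1-P_{yz}(x)-P_{xz}(y)+P_z(xy)$ |

When a model is being tested, the numbers $q(R)$ are not known to come from it. We therefore prove the implications between inequalities for arbitrary real $q$. The next lemma contains Kang and Tian's Lemma 5.

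**Lemma 2** *Let $T\subseteq V$. If $e(B,T\setminus B)\ge0$ for every $B\subseteq T$, then $e(S,D)\ge0$ for all disjoint $S,D\subseteq T$.*

**Proof:** Applying (5) to each variable of $T\setminus(S\cup D)$ in turn gives

$$e(S,D)=\sum_{S\subseteq B\subseteq T\setminus D}e(B,T\setminus B). \tag{8}$$

Every term on the right is nonnegative. ■

Given the equalities (3), nothing is lost by keeping only the list (7).

**Proposition 2** *If real numbers $q(R)$ satisfy (3) and (7), then $e(S,D)\ge0$ for all disjoint $S,D\subseteq V$.*

**Proof:** The function $\prod_i e(S\cap T_i,D\cap T_i)$ is additive, since each $\alpha$ affects exactly one factor. By (3) it equals $q(S)$ when $D=\emptyset$, so it is $e(S,D)$ by Lemma 1. Each factor is nonnegative by (7) and Lemma 2. ■

## 4 Constraints on the Available Distributions

Usually only some interventional distributions are known or of interest. Let $\mathcal A$ be any family of subsets of $V$, listing the sets $R$ for which $q(R)$ may appear in a constraint. Call a disjoint pair $(S,D)$ *available* if $S\cup R\in\mathcal A$ for every $R\subseteq D$. Call an available pair *maximal* if $(S,D+\alpha)$ is unavailable for every $\alpha\notin S\cup D$.

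**Lemma 3** *For any real numbers $q(R)$, if $e\ge0$ on the maximal pairs, then $e\ge0$ on all available pairs.*

**Proof:** Otherwise choose an available pair with $e(S,D)<0$ and $|S\cup D|$ as large as possible. It is not maximal, so some $(S,D+\alpha)$ is available. So is $(S+\alpha,D)$, since every set it requires is also required by $(S,D+\alpha)$. By (5), $e$ is negative on one of these two larger pairs, a contradiction. ■

Availability is preserved when $D$ shrinks, so a pair is maximal exactly when no larger $D$ is available with the same $S$. With $\mathcal A$ restricted to subsets of one c-component, Lemma 3 is thus Kang and Tian's Lemma 6. It justifies the first step of their procedure FindIneqs.

The second step removes unavailable terms and produces their Eq. (55). We include their argument for completeness. Assume that the observed variables have finite domains. Fix $(S,D)$, and let

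$$\mathcal W=\{B: S\subseteq B\subseteq S\cup D,\ B\notin\mathcal A\},\qquad H=\bigcup_{B\in\mathcal W}B.$$

Letting $v$ vary, write $e(S,D)=K(v)+L(v)$, where $L(v)=\sum_{B\in\mathcal W}(-1)^{|B\setminus S|}P_{v\setminus b}(v)$ collects the unavailable terms.

**Proposition 3** *In a semi-Markovian model, if $L$ does not depend on the variables in $F\subseteq V$, then for all values of the variables outside $H\cup F$,*

$$\sum_{h\in Dm(H)}\ \min_{f\in Dm(F)}K(v)\ \ge\ -\sum_{B\in\mathcal W}(-1)^{|B\setminus S|}\,|Dm(H\setminus B)|. \tag{9}$$

**Proof:** Proposition 1 gives $K\ge -L$ for every $v$, hence $\min_f K\ge -L$. Now sum over $h$. Each $P_{v\setminus b}(v)$ sums to $1$ over $b$, and therefore to $|Dm(H\setminus B)|$ over $h$. ■

### 4.1 Bounding a Causal Effect

In the instrumental model, (1) gives $P_z(xy)=P(xy|z)$, $P_{yz}(x)=P(x|z)$ and $P_{xz}(y)=P_x(y)$, where $z$ ranges over values of positive probability. Nonnegativity of the second row of the table then gives

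$$\max_z P(xy|z)\ \le\ P_x(y)\ \le\ \min_z\big(1-P(x|z)+P(xy|z)\big). \tag{10}$$

These are the bounds of [Robins, 1989, Manski, 1990].

### 4.2 Constraining the Nonexperimental Distribution

Summing the left inequality in (10) over $y$ gives, for every $x$,

$$\sum_y\max_z P(xy|z)\le1. \tag{11}$$

This is the instrumental inequality. It is the case $S=H=\{Y\}$, $D=\{X\}$, $F=\{Z\}$ of Proposition 3.

## 5 Conclusion

Kang and Tian's alternating sums are the probabilities that some mechanisms reproduce a given assignment and others do not. Identity (5), solved for its last term, proves this. Read as a way of splitting one term into two, it proves the redundancy rules.

The proof of Proposition 1 uses only the existence of events satisfying (2), and no weaker hypothesis would do. Indeed, suppose that $q(\emptyset)=1$ and $e\ge0$. By (8) with $T=V$ and $D=\emptyset$, the numbers $e(B,V\setminus B)$ form a distribution for a random set $B$ of matching variables that satisfies (2). Any further constraint must therefore relate different assignments $v$, or use more about the law of the matches than its existence.
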